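# A log log n threshold for borrowing from binary secondary endpoints with known, generic logistic loadings

Claude

*Autonomous unpublished manuscript*

## Abstract

A joint model for primary and secondary endpoints can sharpen the treatment effect estimate in a randomized trial. The one-factor model proposed for this purpose assumes that treatment shifts a Gaussian latent variable. We ask what can be gained without that assumption when all endpoints are binary. We consider a balanced trial with $n$ participants and logistic response curves. The secondary curves are known, with loadings drawn from a bounded density. The primary curve and the latent distribution in each arm are unknown. With $P\sim c\log\log n$ endpoints, we find the exact local minimax variance at the Gaussian model. Borrowing is possible precisely at latent values where the entropy of the secondary responses exceeds $\log\log n$ to first order. Below an explicit value of $c$, the difference in proportions is therefore optimal. Above it, we construct an estimator that attains the bound. As $c$ grows, it approaches the precision available from observing the latent variable. With a common secondary loading, in contrast, there is no minimax gain for $P=o(\log n/\log\log n)$ unless the primary loading is an integer multiple of it. For the probit link we prove that order $\log\log n$ endpoints are necessary.

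## 1 Introduction

Randomized trials often have little power for the endpoint of greatest interest, yet record several others that reflect the same disease process. Wolf, Koopmeiners and Vock (2025) use these secondary endpoints through a structural equation model (SEM) in which treatment shifts the mean of one Gaussian latent variable. Binary endpoints enter through probit regressions, and a sequel also allows logistic regressions (Wolf et al., 2026).

The SEM makes two different assumptions. One is that a single latent variable carries the treatment effect, which may have scientific support. The other specifies that variable's distribution in each arm. This is harder to defend, since a treatment that helps only some participants changes the shape of the distribution. A natural improvement would keep the efficiency gain and drop the second assumption. We study how far this is possible with binary endpoints, which Wolf et al. (2025) found less informative than continuous ones.

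Recent work gives reasons for both doubt and hope. Cui and Xu (2026) show that, with a fixed number $P$ of binary responses and an unrestricted latent distribution, the response parameters are almost nowhere identified. They also bound the ambiguity by $C\exp\{-(\log P)^2/C\}$. This guarantee falls below sampling error once $\log P$ is of order $\sqrt{\log n}$. It does not give an efficiency bound or say how many responses are necessary.

We answer both questions for the treatment effect in a narrower model, with one factor and known logistic secondary curves whose loadings are randomly drawn. The required number of endpoints is only of order $\log\log n$. We obtain the leading constant and the exact variance on both sides of the threshold.

Section 2 introduces the model, the estimator and the results. Section 3 discusses related work and limitations. Proofs are in the appendices.

## 2 Joint Modeling With an Unspecified Latent Distribution

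### 2.1 Notation and Preliminaries

We observe $n$ independent copies of $(A,Y)$. The treatment indicator has $\Pr(A=1)=1/2$, and $Y\in\{0,1\}^P$ has primary endpoint $Y_1$. Write $\mu_a=E(Y_1\mid A=a)$ and $D=4A-2$. The estimand is $\tau_1=\mu_1-\mu_0$. The saturated estimator, which is the difference in proportions, has influence function and asymptotic variance
$$\psi_{\rm Sat}=D(Y_1-\mu_A),\qquad V_{\rm Sat}=E\psi_{\rm Sat}^2 .$$

### 2.2 Latent Variable Model

Given $A$ and a latent variable $\eta$, the endpoints are independent, with
$$\Pr(Y_j=1\mid A,\eta)=\operatorname{expit}(\nu_j+\lambda_j\eta),\qquad \eta\mid A=a\sim g_a. \tag{1}$$
All pairs $(\nu_j,\lambda_j)$ lie in a known compact rectangle $\Theta\subset\mathbb R\times(0,\bar\lambda]$. The secondary pairs, $j\ge2$, are known, as for items from a calibrated questionnaire. The primary pair $\vartheta=(\nu_1,\lambda_1)$ and the densities $g_0,g_1$ are unknown. The conditional likelihood is
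$$p(y\mid\eta)=\frac{e^{\nu^Ty+\eta T(y)}}{Z(\eta)},\qquad T(y)=\sum_{j=1}^P\lambda_jy_j,\qquad Z(\eta)=\prod_{j=1}^P(1+e^{\nu_j+\lambda_j\eta}). \tag{2}$$
Thus the weighted score $T$ is sufficient for $\eta$ (Birnbaum, 1968).

**Condition G (Generic Loadings).** The secondary pairs are the first $P-1$ terms of an independent sequence drawn from a known distribution $F$ on $\Theta$, under which $\lambda$ has a bounded density.

Risks, $E$ and $\Pr$ are conditional on this draw, and $o_p(1)$ refers to its randomness. We write $\mathbb E$ and $\mathbb P$ when we also average over the draw.

The Gaussian SEM is the case $g_a(\eta)=\phi(\eta-\gamma a)$. That model permits a gain with fixed $P$, even when all response parameters are unknown. For example, at $\gamma=0$ the efficient score for $\gamma$ is $(A-\frac12)E(\eta\mid Y)$, and the derivatives of $\tau_1$ in the other parameters vanish. Its information bound for $\tau_1$ is then $V_{\rm Sat}\operatorname{Cor}^2\{Y_1,E(\eta\mid Y)\}<V_{\rm Sat}$.

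To measure what survives without the Gaussian assumption, fix a Gaussian SEM with $\vartheta$ interior to $\Theta$. Let $\mathcal N_\varepsilon$ contain the models (1) whose primary pair is within $\varepsilon$ of $\vartheta$ and whose densities satisfy $|g_a/\phi(\cdot-\gamma a)-1|\le\varepsilon$. Define
$$R_n(\varepsilon)=\inf_{\hat\tau}\sup_{\mathcal N_\varepsilon}\;nE(\hat\tau-\tau_1)^2 .$$
The infimum is over all estimators, including those based on model averaging.

### 2.3 Entropy and the Variance Bound

The average entropy of a secondary endpoint at latent value $\eta$ is
$$H(\eta)=\int\{-p\log p-(1-p)\log(1-p)\}\,dF(\nu,\lambda),\qquad p=\operatorname{expit}(\nu+\lambda\eta).$$
This function is positive and real analytic, and it vanishes at $\pm\infty$. Its level sets are therefore finite. For $c>0$, put
$$B=\{\eta:cH(\eta)>1\},\qquad c_*=1/\max_\eta H(\eta)\ \ge\ 1/\log 2.$$
The set $B$ is bounded, and it is nonempty exactly when $c>c_*$.

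Let $x=x(\eta)=(1,\eta)^T$, $m=m_\vartheta(\eta)=\operatorname{expit}(\vartheta^Tx)$ and $v=m(1-m)$. Our bound is
$$V_c=V_{\rm Sat}-\min_{b\in\mathbb R^2}E\{(D-b^Tx)^2\,v\,1_B(\eta)\}. \tag{3}$$
The minimizer is $b=J^{-1}d$, where $J=E(xx^Tv1_B)$ and $d=E(Dxv1_B)$. We take $b=0$ if $B$ is empty. By the normal equations,
$$\psi=\psi_{\rm Sat}-(D-b^Tx)(Y_1-m)1_B(\eta)\quad\text{satisfies}\quad E\psi^2=E(\psi\,\psi_{\rm Sat})=V_c. \tag{4}$$

At a Gaussian SEM, $V_c<V_{\rm Sat}$ if and only if $c>c_*$. Under the global null, (3) reduces to $V_{\rm Sat}-4E(v1_B)$. As $c\to\infty$, $\psi$ tends to $D(m-\mu_A)+b^Tx(Y_1-m)$, with $b$ computed for $B=\mathbb R$. This is the influence function of an oracle that observes $\eta$, fits the logistic regression of $Y_1$ on it, and compares mean fitted values between arms.

### 2.4 A Polynomial-Corrected Estimator

Suppose $c>c_*$. Let $S=\sum_{j\ge2}\lambda_jY_j$, and let $\zeta(\eta)=\int\lambda\operatorname{expit}(\nu+\lambda\eta)\,dF$, which is strictly increasing. Set $\hat\eta=\zeta^{-1}(S/P)$, or $0$ if this is undefined. Substituting $\hat\eta$ in the logistic score restricted to $B$ gives
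$$r_\vartheta(Y)=x(\hat\eta)1_B(\hat\eta)\{Y_1-m_\vartheta(\hat\eta)\}.$$

We correct the bias of this function by a projection. Let $E^\circ_\vartheta$ denote expectation under the working latent density $g^\circ(\eta)=e^{-|\eta|}/2$, and put $L(t)=\int e^{t\eta}g^\circ(\eta)Z(\eta)^{-1}d\eta$. Let $\Pi_\vartheta$ be the orthogonal projection under $E_\vartheta^\circ$ onto
$$\mathcal Q_\vartheta=\{q(T)/L(T):q\text{ a polynomial of degree at most }\lceil2\log n\rceil\}.$$
Here $T$ and $L$ depend on $\vartheta$. Define $\rho_\vartheta=r_\vartheta-\Pi_\vartheta r_\vartheta$, coordinatewise.

Reserve two pilot samples, each of size $\lceil\delta_nn\rceil$. In each, start anywhere in $\Theta$ and run the recursion of Robbins and Monro (1951),
$$\vartheta_i=\operatorname{proj}_\Theta\Big\{\vartheta_{i-1}+\frac{2}{\kappa i}\rho_{\vartheta_{i-1}}(Y^{(i)})\Big\}, \tag{5}$$
where $Y^{(i)}$ is the $i$th response vector and $\kappa>0$ is specified in Appendix C. Call the final iterates $\tilde\vartheta$ and $\hat\vartheta$.

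From the first pilot sample, compute the pooled mean $\hat\mu$ of $Y_1$. Also compute $\hat b$ from the sample versions of $J$ and $d$, using $(\hat\eta,\tilde\vartheta)$ for $(\eta,\vartheta)$ and truncating as in Appendix C. The estimator $\hat\tau_{\rm PC}$ is the average, over the remaining participants, of
$$\xi=D(Y_1-\hat\mu)-(De_1-\hat b)^T\rho_{\hat\vartheta}(Y),\qquad e_1=(1,0)^T. \tag{6}$$

### 2.5 Theoretical Large Sample Results

The first result limits every estimator. Heuristically, small changes in the latent density can produce any bounded polynomial in $T$ of degree somewhat below $\log n$ as a score. At latent value $\eta$ there are about $e^{PH(\eta)}$ likely response patterns. If this number is well below $\log n$, such a polynomial can separate the patterns and recover $Y_1$. Noise in the primary endpoint is then indistinguishable from a change in the latent distribution.

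**Theorem 1 (Lower Bound).** *Assume model (1), Condition G and $P/\log\log n\to c\in(0,\infty)$. At every Gaussian SEM with $\vartheta$ interior to $\Theta$, and for every $\varepsilon>0$,*
$$R_n(\varepsilon)\ge V_c-o_p(1).$$
*If instead $\limsup P/\log\log n\le c_*$, which includes fixed $P$, then $R_n(\varepsilon)\ge V_{\rm Sat}-o_p(1)$.*

The proof constructs these polynomials, realizes them as scores by integration by parts, and applies the van Trees inequality.

Next we show that the bound is exact. Let $\mathcal G_M$ be the set of densities satisfying $g(\eta)\le Me^{-\eta^2/M}$ and $\int_Bg\ge1/M$. No smoothness is required, and the two arms may have unrelated densities.

**Theorem 2 (Attainment).** *Assume model (1), Condition G and $P/\log\log n\to c\in(c_*,\infty)$. Fix $M$. If $\delta_n\to0$ slowly enough, then*
$$\sup_{\vartheta\in\Theta,\ g_0,g_1\in\mathcal G_M}\big|nE(\hat\tau_{\rm PC}-\tau_1)^2-V_c(\vartheta,g_0,g_1)\big|=o_p(1).$$
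*In particular, $R_n(\varepsilon)\le V_c+O(\varepsilon)+o_p(1)$ for small $\varepsilon$.*

The reason is that, for $\eta\in B$, the likely values of $T$ are too finely interleaved for the functions in $\mathcal Q_\vartheta$ to reveal the noise in $Y_1$. The projection then changes $r_\vartheta$ negligibly in mean square while reducing its bias below $1/n$.

Together, the theorems place the threshold at $c_*\log\log n$ endpoints. Our last result treats the probit link used by Wolf et al. (2025) and shows that variation among the loadings is essential.

**Theorem 3 (Further Cases With No Gain).** *Fix a Gaussian SEM with $\vartheta$ interior to $\Theta$, and fix $\varepsilon>0$.*

*(i) Replace $\operatorname{expit}$ by $\Phi$ in (1) and assume Condition G. If $\limsup P/\log\log n<1/\log36$, then $R_n(\varepsilon)\ge V_{\rm Sat}-o_p(1)$.*

*(ii) In model (1), let all secondary loadings equal a fixed $\lambda$, with $\lambda_1/\lambda$ not an integer. If $P=o(\log n/\log\log n)$, then $R_n(\varepsilon)\ge V_{\rm Sat}-o(1)$.*

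Part (ii) holds even when $P\to\infty$, so that every participant's latent value is consistently estimable. Equal secondary loadings can thus require exponentially more endpoints than generic ones.

## 3 Discussion

For known, generic logistic secondary curves, we have determined how much precision binary endpoints can supply without a model for the latent distribution. With a fixed number of generic binary endpoints, under either link, none of the Gaussian SEM's gain holds uniformly over even a small neighborhood of latent densities. BIC weights, Super Learning and other averaging rules are all subject to this limit. In the logistic case, order $\log\log n$ endpoints remove the obstruction.

Several literatures are related. Gains from surrogacy with an observed surrogate are studied by Athey et al. (2019) and Liu et al. (2026). The absence of a gain for fixed $P$ is close in spirit to Chamberlain (2010) and Cui and Xu (2026), and reflects the link between overidentification and efficiency in Chen and Santos (2018). Moment functions that eliminate a latent distribution come from functional differencing (Bonhomme, 2012) and its approximate form (Dhaene and Weidner, 2023), and $\rho_\vartheta$ is of the latter type. The fine spacing of random subset sums is classical (Lueker, 1998). Our averaging of squared norms over the loadings follows the method used for Bernoulli convolutions (Peres and Solomyak, 1998). To our knowledge, the $\log\log n$ threshold and the entropy formula (3) are new.

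The results have limitations. The lower bounds remain valid when the secondary parameters are unknown, but attainment is proved only when they are known. For the probit link we have no matching upper bound and do not claim that the constant is sharp. The lower bounds let treatment change the shape of the latent density, so they do not cover a pure shift of a common unknown density. Nor do they cover continuous secondary endpoints, such as the biomarkers analyzed by Wolf et al. (2025). Finally, $\log\log n$ grows so slowly that the threshold should not be read as a design rule for a particular trial.

## A Resolution of the Weighted Score

Constants $C$ may change between lines. They do not depend on $n$, $P$ or the realized secondary parameters. We use two classical facts on an interval of length $\ell$ (DeVore and Lorentz, 1993).

- **Jackson's theorem.** A continuous function with modulus of continuity $\omega$ is uniformly within $C\omega(\ell/k)$ of a polynomial of degree at most $k$.
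- **Markov's inequality.** A polynomial of degree at most $k$ satisfies $\|q'\|_\infty\le2k^2\|q\|_\infty/\ell$.

In this appendix we assume (1), Condition G and $P/\log\log n\to c\in(0,\infty)$.

We first bound the probability of a near collision. Given the response parameters, generate $Y$ and $Y'$ independently at latent values $\eta$ and $\eta'$. Under $\mathbb P$, given $(Y,Y')$, the secondary pairs remain independent. Each has density at most $e^{C(1+|\eta|+|\eta'|)}$ relative to $F$, because its likelihood factor lies between the reciprocal of this quantity and $1$. If $Y_j\ne Y'_j$ for some $j\ge2$, the difference of weighted scores is $\pm\lambda_j$ plus an independent term. Therefore
$$\mathbb P\{Y_{-1}\ne Y'_{-1},\ |T(Y)-T(Y')|\le h\}\le h\,e^{C(1+|\eta|+|\eta'|)}, \tag{A.1}$$
where $Y_{-1}$ denotes the secondary responses. The same argument applies to any block of secondary endpoints and its weighted sum.

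**Lemma 1 (Low Entropy).** *Work in one arm of the Gaussian SEM and let $(\log k)/P\to1/c$. For any square-integrable $f_0(\eta)$ and $f_1(\eta)$, there are polynomials $q_n$ of degree at most $k$, bounded by $P$ on $[0,\bar\lambda P]$, such that*
$$E\{q_n(T)-f_0(\eta)-f_1(\eta)Y_11_{B^c}(\eta)\}^2=o_p(1).$$

*Proof.* Let $p(y)$ be the marginal probability of $y$ in this arm. Given $\eta$, the law of large numbers under $\mathbb P$ yields $-P^{-1}\log p(Y\mid\eta)\to H(\eta)$ and $T/P\to\zeta(\eta)$.

Since $E\{p(Y)/p(Y\mid\eta)\mid\eta\}=1$, this ratio is at most $P$ with probability tending to one. It is also at least $1/(C_\eta P)$. To see this, integrate over $[\eta-1/P,\eta+1/P]$ and use $|\partial_\eta\log p(y\mid\eta)|\le\bar\lambda P$. Hence
$$-P^{-1}\log p(Y)\to H(\eta)\quad\text{in }\mathbb P\text{-probability}. \tag{A.2}$$

Put $h=P^2/k$ and
$$\mathcal Y=\{y:y_1=1,\ p(y)\ge Ph\},\qquad \chi(t)=\big[1-\operatorname{dist}\{t,T(\mathcal Y)\}/h\big]_+,$$
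with $\chi=0$ if $\mathcal Y$ is empty. Let $Y'$ be the responses of an independent participant in the same arm. The probability that some $y\in\mathcal Y\setminus\{Y\}$ has $|T(y)-T(Y)|\le h$ is at most
$$(Ph)^{-1}\Pr\{Y'\ne Y,\ |T(Y')-T(Y)|\le h\}.$$
Eventually $h<\lambda_1$, so patterns differing only in the primary endpoint do not contribute. Integrating (A.1) over the Gaussian latent values shows that the display has mean $O(1/P)$.

Outside this event, $\chi(T)=1\{Y\in\mathcal Y\}$. Since $-P^{-1}\log(Ph)\to1/c$ and $\{H=1/c\}$ is finite, (A.2) gives $\chi(T)-Y_11_{B^c}(\eta)\to0$ in probability.

First let $f_0,f_1$ be continuous with compact support. Extend $\tilde f_i=f_i\circ\zeta^{-1}$ by zero and set
$$s(t)=\tilde f_0(t/P)+\tilde f_1(t/P)\chi(t).$$
By bounded convergence, $s(T)$ approaches the target in mean square under $\mathbb E$. The modulus of continuity of $s$ at $\bar\lambda P/k=\bar\lambda h/P$ tends to zero. Jackson's theorem therefore supplies uniformly bounded polynomials with the same limit.

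Such $f_0,f_1$ are dense in $L^2$. For general $f_0,f_1$, the distance from the target to the polynomials allowed in the statement therefore tends to zero in probability. ∎

**Lemma 2 (High Entropy).** *Define*
$$\beta_n(\eta)=\sup_{s,U}|\Pr(S+s\in U\mid\eta)-\Pr(S\in U\mid\eta)|,$$
*where $0\le s\le\bar\lambda$ and $U$ is a union of at most $K=\lceil3\log n\rceil$ intervals. Then $\mathbb E\beta_n(\eta)\to0$ for every $\eta\in B$.*

*Proof.* Fix $\eta\in B$, on which constants may depend. Choose $\delta>0$ with $(1-\delta)H(\eta)>1/c$. Split the secondary endpoints into two blocks, the second of size $\lfloor\delta P\rfloor$. Put $h=1/(KP)$. Call a pattern of the first block *light* if its probability given $\eta$ is at most $h$. Since $-P^{-1}\log h\to1/c$, the law of large numbers shows that the observed pattern is light with $\mathbb P$-probability tending to one.

Let $Q_1$ be the subprobability law of the first block's weighted sum on light patterns, and let $Q_2$ be the law of the second block's sum. Let $w_1$ be the density of $Q_1*\operatorname{Unif}[0,h]$, and put $w=w_1*Q_2$. Then
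$$\|w\|_2^2\le\|w_1\|_2^2\le h^{-1}(Q_1\otimes Q_1)\{|t-t'|\le h\}.$$
Equal light patterns contribute at most $h$ to the last measure. Unequal patterns contribute at most $Ch$ on average, by (A.1). Thus $\mathbb E\|w_1\|_2^2\le C$.

Writing $p=\operatorname{expit}(\nu+\lambda\eta)$, the Fourier transform of $Q_2$ satisfies
$$\mathbb E|\hat Q_2(t)|^2=\Big\{1-2\int p(1-p)(1-\cos\lambda t)\,dF\Big\}^{\lfloor\delta P\rfloor}\le e^{-P\min(t^2,1)/C}$$
for large $P$. Indeed, the integral is continuous, is positive for $t\ne0$, is of order $t^2$ near zero, and has a positive limit at infinity by the Riemann–Lebesgue lemma. Plancherel's identity and independence of the blocks give
$$\mathbb E\sup_{0\le s\le\bar\lambda}\|w-w(\cdot-s)\|_2^2\le C\int_{-1}^1t^2e^{-Pt^2/C}dt+Ce^{-P/C}\,\mathbb E\|w_1\|_2^2=O(P^{-3/2}).$$
These functions are supported in an interval of length $O(P)$. By Cauchy–Schwarz, the corresponding supremum of $L^1$ distances has mean $O(P^{-1/4})$.

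Adding the uniform variable changes membership in $U$ only when the sum lands within $h$ of one of at most $2K$ boundary points. Hence
$$\Big|\Pr(S\in U\mid\eta)-\int_Uw\Big|\le\Pr(\text{not light}\mid\eta)+\sqrt{4Kh}\,\|w\|_2 .$$
The right side does not depend on $U$, and its mean tends to zero. Apply this to $U$ and $U-s$ and use the $L^1$ bound. ∎

## B Proof of Theorem 1

Expectations in this appendix are under the Gaussian SEM. The two lemmas hold uniformly over the secondary parameters and do not need Condition G.

**Lemma 3 (Polynomials Are Approximate Scores).** *Assume (1) and $k\log k=o(\log n)$. Let $q$ have degree at most $k$ and be bounded by $\log n$ on $[0,\bar\lambda P]$. In either arm there is a function $u$ with $|u|\le n^{1/4}$ and $\|E\{u(\eta)\mid Y\}-q(T)\|_2=o(1)$.*

*Proof.* Put $\varpi(\eta)=\phi(\eta-\gamma a)/Z(\eta)$. By (2), the posterior density of $\eta$ is proportional to $e^{\eta T}\varpi(\eta)$.

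Consider complex $z$ with $|z|\le1/\{C(P+|\eta|)\}$. Each factor of $Z(\eta+z)/Z(\eta)$ has the form $1+p(e^{\lambda_jz}-1)$ with $0<p<1$, so it is within $2\bar\lambda|z|$ of one. For large $C$, it follows that $\varpi(\eta+z)$ is analytic on this disc and has modulus at most $2\varpi(\eta)$. Cauchy's estimate gives
$$|\varpi^{(i)}(\eta)|\le2\,i!\,\{C(P+|\eta|)\}^i\varpi(\eta).$$
Define
$$u_0=\sum_{i=0}^k\frac{(-1)^iq^{(i)}(0)}{i!}\,\frac{\varpi^{(i)}}{\varpi}.$$
Integration by parts gives $E(u_0\mid Y)=q(T)$, since the Gaussian factor removes the boundary terms.

Markov's inequality gives $|q^{(i)}(0)|\le(Ck^2/P)^i\log n$. Therefore $|u_0|\le\{Ck^2(1+|\eta|)\}^k\log n$, and Gaussian moments yield
$$Eu_0^4\le(Ck)^{10k}(\log n)^4=n^{o(1)}.$$
Take $u=u_01\{|u_0|\le n^{1/4}\}$. Then $E(u-u_0)^2\le n^{-1/2}Eu_0^4\to0$. ∎

**Lemma 4 (From Scores to Risk).** *Let $P=o(\log n)$. Suppose $\psi$ satisfies $E(\psi\mid A)=0$ and $E\psi^2=E(\psi\,\psi_{\rm Sat})=V>0$. Suppose $|u_n(A,\eta)|\le n^{1/4}$ and, for a fixed $b$,*
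$$s_n=E\{u_n+b^Tx(Y_1-m)\mid A,Y\}\quad\text{satisfies}\quad\|s_n-\psi\|_2\to0.$$
*Then $R_n(\varepsilon)\ge V-o(1)$. When $b=0$, this also holds for the probit link.*

*Proof.* We have $E(u_n\mid A)=E(s_n\mid A)\to0$. We may therefore center $u_n$ within arms, at most doubling its bound.

For $|t|\le t_n=n^{-1/3}$, use the primary pair $\vartheta+tb$ and the latent densities $\{1+tu_n(a,\eta)\}\phi(\eta-\gamma a)$. This path eventually lies in $\mathcal N_\varepsilon$. The complete-data likelihood ratio and its derivative in $t$ differ from their values at zero by at most $Ct_nn^{1/4}e^{C|\eta|}$.

Every observed cell has probability at least $e^{-CP}$, so $E(e^{C|\eta|}\mid A,Y)\le e^{CP}=n^{o(1)}$. Uniformly over cells and $|t|\le t_n$, the observed probabilities therefore satisfy
$$p_t/p_0=1+o(1),\qquad \dot p_t/p_0=s_n+o(1).$$
The Fisher information per participant is thus $I_t=V+o(1)$. Since $E(s_n\mid A)=0$, the derivative of the estimand is $\dot\tau_t=E(\psi_{\rm Sat}s_n)+o(1)=V+o(1)$.

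Take the prior density $t_n^{-1}\cos^2\{\pi t/(2t_n)\}$ on $[-t_n,t_n]$, whose information is $\pi^2/t_n^2=o(n)$. With bars denoting prior averages, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes risk of every estimator below by
$$\frac{(\overline{\dot\tau})^2}{n\bar I+\pi^2/t_n^2}=\frac{V+o(1)}n.\qquad∎$$

To prove Theorem 1, take $\psi$ and $b$ from (4). Then
$$\psi-b^Tx(Y_1-m)=D(m-\mu_A)+(D-b^Tx)(Y_1-m)1_{B^c}(\eta).$$
In each arm, the right side has the form treated in Lemma 1. The degree $k=\lfloor\log n/(\log\log n)^2\rfloor$ meets the conditions of Lemmas 1 and 3. They provide $u_n$, bounded by $n^{1/4}$, such that $E(u_n\mid A,Y)$ is within $o_p(1)$ of the right side in $L^2$.

Next, $T/P\to\zeta(\eta)$. Approximation by continuous, compactly supported functions shows that every square-integrable function of $(\eta,Y_1)$ is within $o_p(1)$ in $L^2$ of a function of $Y$. It is then also within $o_p(1)$ of its conditional expectation given $(A,Y)$. Applying this to $b^Tx(Y_1-m)$ gives $\|s_n-\psi\|_2=o_p(1)$. Lemma 4, applied along almost surely convergent subsequences, proves the first claim.

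Adding endpoints cannot increase $R_n(\varepsilon)$. For the second claim, increase $P$ to $\max(P,\lceil c_*\log\log n\rceil)$ and use $V_{c_*}=V_{\rm Sat}$. ∎

## C Proof of Theorem 2

Constants may now depend on $M$. All bounds are uniform over the class in the theorem. Define the infeasible score $\rho^*_\vartheta=x1_B(\eta)\{Y_1-m_\vartheta(\eta)\}$, which is bounded.

### C.1 The Projection Is Negligible

We claim that
$$\epsilon_n^2:=\sup_{\vartheta\in\Theta}E^\circ_\vartheta|\rho_\vartheta-\rho^*_\vartheta|^2=o_p(1). \tag{C.1}$$

Let $k=\lceil2\log n\rceil$, and take $f=q(T)/L(T)\in\mathcal Q_\vartheta$ with $E^\circ_\vartheta f^2=1$. The function $L$ is smooth on a neighborhood of $[0,\sum_j\lambda_j]$, and all its even derivatives are positive there. For $z\ne0$, Rolle's theorem shows that $q-zL$ has at most $k+2$ zeros in this interval. For $z>0$, each of the events $\{f>z\}$ and $\{-f>z\}$ therefore has the form $\{T\in U\}$, with $U$ a union of at most $k+3$ intervals.

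For any $U$,
$$E_\vartheta^\circ[(Y_1-m)1\{T\in U\}\mid\eta]=v\{\Pr(S+\lambda_1\in U\mid\eta)-\Pr(S\in U\mid\eta)\}.$$
By Lemma 2 and dominated convergence, $\bar\beta_n=\int_B\beta_ng^\circ=o_p(1)$. Together with Chebyshev's inequality, we obtain for large $n$
$$|E_\vartheta^\circ[\rho_\vartheta^*1\{\pm f>z\}]|\le C\min(\bar\beta_n,z^{-2}).$$
Integrating over $z>0$ gives $|E^\circ_\vartheta(\rho_\vartheta^*f)|\le C\bar\beta_n^{1/2}$. Hence $\|\Pi_\vartheta\rho_\vartheta^*\|_2\le C\bar\beta_n^{1/2}$.

Since $\hat\eta\to\eta$ and $\partial B$ is finite, bounded convergence gives $\sup_\vartheta\|r_\vartheta-\rho_\vartheta^*\|_2=o_p(1)$. The identity
$$\rho_\vartheta-\rho_\vartheta^*=(I-\Pi_\vartheta)(r_\vartheta-\rho_\vartheta^*)-\Pi_\vartheta\rho_\vartheta^*$$
now proves (C.1).

### C.2 The Corrected Score Is Nearly Unbiased

Each pattern has working probability at least $e^{-CP}$, and $E^\circ_\vartheta|\rho_\vartheta|^2\le C$. Thus $|\rho_\vartheta|\le e^{CP}=n^{o(1)}$. Orthogonality to $\mathcal Q_\vartheta$ says that
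$$\sum_y\rho_\vartheta(y)e^{\nu^Ty}T(y)^i=0,\qquad 0\le i\le k.$$

If $|\eta|\le k/(9\bar\lambda P)$, the Taylor remainder of $e^{\eta T}$ after degree $k$ is at most $\sum_{i>k}(e/9)^i\le e^{-k}$. By (2) and $Z\ge1$, we then have $|E_\vartheta(\rho_\vartheta\mid\eta)|\le e^{CP}n^{-2}$. Under $g\in\mathcal G_M$, the remaining values of $\eta$ have probability at most $C\exp\{-k^2/(CP^2)\}$. Hence $|E_{\vartheta,g}\rho_\vartheta|\le1/n$ for large $n$.

For $\vartheta,\vartheta'\in\Theta$, the likelihood ratio for $Y_1$ given $\eta$ differs from one by at most $C|\vartheta-\vartheta'|e^{C|\eta|}$. Also, $e^{C|\eta|}g/g^\circ$ is bounded for each fixed $C$. The difference $\rho_{\vartheta'}-\rho^*_{\vartheta'}$ has mean of size at most $1/n$ under $(\vartheta',g)$. Changing measure and applying Cauchy–Schwarz therefore gives
$$E_{\vartheta,g}|\rho_{\vartheta'}-\rho_{\vartheta'}^*|^2\le C\epsilon_n^2, \tag{C.2}$$
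$$\Big|E_{\vartheta,g}\rho_{\vartheta'}-\int_Bx(m_\vartheta-m_{\vartheta'})g\Big|\le C\epsilon_n|\vartheta-\vartheta'|+\frac1n. \tag{C.3}$$

### C.3 The Pilot Estimates

The set $B$ is bounded, $g\le M$ and $\int_Bg\ge1/M$. There is consequently a $\kappa>0$ such that
$$\int_Bxx^Tm_\vartheta(1-m_\vartheta)g\succeq\kappa I\quad\text{for all }\vartheta\in\Theta,\ g\in\mathcal G_M.$$
Use this $\kappa$ in (5). It also bounds $|b|$ by a known constant. We project $\hat b$ onto the ball of that radius, and set $\hat b=0$ if the sample matrix is singular.

Restrict to draws of the secondary parameters for which $C\epsilon_n\le\kappa/2$ in (C.3). Their probability tends to one. Applying (C.3) to the pooled density $(g_0+g_1)/2$ yields
$$(\vartheta'-\vartheta)^TE\rho_{\vartheta'}\le-\frac\kappa2|\vartheta'-\vartheta|^2+\frac Cn .$$
Put $a_i=E|\vartheta_i-\vartheta|^2$ and $a_i'=E|\vartheta_i-\vartheta|^4$. Projection onto $\Theta$ cannot increase the distance to $\vartheta$. Expanding the square in (5), and using $E|\rho_{\vartheta'}|^2\le C$ and $i\le n$, gives
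$$a_i\le(1-2/i)a_{i-1}+C/i^2.$$
Induction yields $a_i\le C/i$. Expanding the fourth power, and using this bound and $|\rho_{\vartheta'}|\le e^{CP}$, gives
$$a_i'\le(1-4/i)a'_{i-1}+e^{CP}/i^3,$$
so $a_i'\le e^{CP}/i^2$.

For now, fix the pilot fraction at $\delta\in(0,1/4)$. Then $\Delta=\hat\vartheta-\vartheta$ satisfies
$$nE|\Delta|^2\le C/\delta,\qquad nE|\Delta|^4=o(1). \tag{C.4}$$
The same bounds hold for $\tilde\vartheta$. The summands estimating $J$ and $d$ are bounded and Lipschitz in $\vartheta$. Replacing $\hat\eta$ by $\eta$ changes them by $o_p(1)$ in mean square, uniformly, because $g_a\le Cg^\circ$. Since $J\succeq\kappa I$ and $\hat b$ is bounded, $E|\hat b-b|^2=o_p(1)$. Also $E(\hat\mu-\bar\mu)^2\to0$, where $\bar\mu=(\mu_0+\mu_1)/2$.

### C.4 The Final Estimate

Since $D(\mu_A-\bar\mu)=\tau_1$, we can write (4) as
$$\psi=D(Y_1-\bar\mu)-\tau_1-(De_1-b)^T\rho^*_\vartheta.$$
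Put $W=\xi-\tau_1-\psi$ and condition on the pilot samples. Applying (C.3) in each arm and using $d=Jb$ gives
$$E(W\mid\text{pilots})=(b-\hat b)^TJ\Delta+O(|\Delta|^2+\epsilon_n|\Delta|+1/n).$$
By (C.2),
$$E(W^2\mid\text{pilots})\le C\{(\hat\mu-\bar\mu)^2+|\hat b-b|^2+|\Delta|^2+\epsilon_n^2\}.$$

The estimates $\hat b$ and $\hat\vartheta$ come from independent samples. By (C.4), the average $\bar W$ over the $N=n-2\lceil\delta n\rceil$ remaining participants therefore satisfies $nE\bar W^2=o_p(1)$, uniformly over the class. This holds for every fixed $\delta$, and hence for $\delta_n\to0$ slowly enough. Then $N/n\to1$ and
$$\hat\tau_{\rm PC}-\tau_1=N^{-1}\sum_i\psi_i+\bar W.$$
The $\psi_i$ are independent, with mean zero and variance $V_c$. This proves the first claim.

For large $M$ and small $\varepsilon$, the class contains $\mathcal N_\varepsilon$. On that neighborhood (3) varies by $O(\varepsilon)$, which proves the second claim. ∎

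## D Proof of Theorem 3

In both parts we apply Lemma 4 with $b=0$ and $\psi=\psi_{\rm Sat}$.

**Part (i).** By adding endpoints, we may assume $P\to\infty$ while retaining the hypothesis on its growth. Put $\alpha_y=\sum_j\lambda_j^2y_j$. Each secondary $\lambda_j^2$ has a bounded density. A union bound over the nonzero vectors in $\{-1,0,1\}^P$ shows that, with probability tending to one, the $\alpha_y$ are separated by at least $3^{-P}/P$. We work on this event.

Gaussian tail bounds give
$$|\log p(y\mid\eta=-\sqrt{2t})+\alpha_yt|\le CP\sqrt t,\qquad t\ge1. \tag{D.1}$$
Let $f$ be a function on $\{0,1\}^P$ with $\max|f|=1$, and put $\Lambda=P^5\,36^P$. Consider the lines $t\mapsto\log|f(y)|-\alpha_yt$ for $f(y)\ne0$. One of them is maximal on a subinterval of $[\Lambda,2\Lambda]$ of length at least $2^{-P}\Lambda$. On the middle third of that subinterval, it exceeds every other line by at least
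$$\frac{3^{-P}}{P}\cdot\frac{2^{-P}\Lambda}3=\frac13P^{3/2}\sqrt\Lambda .$$

For large $P$, this margin dominates both the error in (D.1) and $\log 2^{P+1}$. On the middle third, one term of $E(f\mid\eta)=\sum_yf(y)p(y\mid\eta)$ therefore has modulus at least twice the sum of the moduli of the others. Comparison with a line for which $|f(y)|=1$ shows that this modulus is at least $e^{-CP\Lambda}$.

The corresponding interval of $\eta$ has length at least one, and the Gaussian density on it is at least $e^{-C\Lambda}$. By homogeneity, in either arm and for every $f$,
$$E|E(f\mid\eta)|\ge e^{-CP\Lambda}\max|f| .$$

The hypothesis on $P$ gives $P\Lambda=o(\log n)$. In each arm, the linear functional $E(f\mid\eta)\mapsto E(f\psi_{\rm Sat})$ is thus well defined on a subspace of $L^1$, with norm at most $2e^{CP\Lambda}\le n^{1/4}$ for large $n$. By the Hahn–Banach theorem, it is represented by a function $u_n$ bounded by $n^{1/4}$. Hence $E(u_n\mid A,Y)=\psi_{\rm Sat}$, and Lemma 4 applies.

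**Part (ii).** Here
$$Y_1=\operatorname{dist}(T,\lambda\mathbb Z)/\operatorname{dist}(\lambda_1,\lambda\mathbb Z),$$
which is a fixed bounded Lipschitz function of $T$. The hypothesis on $P$ allows a degree $k$ with $k/P\to\infty$ and $k\log k=o(\log n)$. By Jackson's theorem, in each arm $\psi_{\rm Sat}$ is uniformly within $O(P/k)$ of a polynomial in $T$ of degree at most $k$ that is bounded by a constant on $[0,\bar\lambda P]$. Lemmas 3 and 4 complete the proof. ∎
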